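\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\mi}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}

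\title{Exhaustive Functional Slicing-free Inverse Regression:\\
the Minimax Rate without Linearity or Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quotation}\noindent\small
Abstract: Functional slicing-free inverse regression (FSFIR) estimates the central subspace of a functional predictor under the linearity and coverage conditions. We show that neither condition is needed for estimation at the minimax rate. Our estimator uses a paired version of the martingale difference divergence operator, in which the response is augmented by candidate indices. For predictors with a smooth law, it needs neither linearity nor coverage. Under linearity, a weaker regularity condition on the predictor replaces coverage. The response may lie in any separable Hilbert space and may depend on the indices in an arbitrary measurable way. The estimator adapts to the unknown covariance operator and to the unknown smoothness of the subspace. Its rate is polynomially faster than the rate known for FSFIR, and a matching lower bound holds for each fixed Hellinger--Lipschitz link.
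\end{quotation}

\section{Introduction}

Regression on a random curve $X$ becomes tractable when the response $Y$ depends on $X$ through a few linear functionals. Sufficient dimension reduction looks for these functionals without modelling the dependence. Its target is the \textit{central subspace} $\cS$, which we define as the smallest finite-dimensional subspace such that $Y\indep X\mid P_{\cS}X$.

The most studied approach is sliced inverse regression \citep{li1991}, which \citet{ferre2003} extended to curves. \citet{mai2023} dispensed with slices by using the martingale difference divergence matrix of \citet{lee2018}. \citet{tian2023} carried this idea to functional predictors through the martingale difference divergence operator (MDDO) and called the method FSFIR. Suppose that the covariance eigenvalues are at least of order $j^{-\alpha_1}$ and that the coefficients of a basis of $\cS$ are at most of order $j^{-\alpha_2}$. Their main theorem bounds the mean squared error of the estimated projection by a multiple of
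\begin{equation}\label{eq:old}
n^{-\frac{(2\alpha_2-1)(1-2\gamma)}{2\alpha_1+2\alpha_2+1}},\qquad\gamma>0\text{ small}.
\end{equation}
The same bound is given in \citet{tian2026}. For a scalar response, \citet{chen2023} proved that the sliced estimator attains the minimax rate $n^{-(2\alpha_2-1)/(\alpha_1+2\alpha_2)}$ of \citet{hall2007} in probability, under eigenvalue gaps and $\alpha_2>\alpha_1/2+1$.

These results rest on two structural conditions. The \textit{linearity condition} can fail even when the principal component scores are independent. The \textit{coverage condition} fails for a Gaussian predictor and $Y=\ang{\beta,X}^2$. In that case the MDDO is zero and carries no information about $\cS$.

For vector predictors there are several remedies. The Fourier method of \citet{zhu2006} is exhaustive for Gaussian predictors; see \citet{xu2026} for a treatment of measurable links. Kernel dimension reduction \citep{fukumizu2009} and the estimating equations of \citet{ma2012} do without linearity. Less is known for curves. \citet{bala2022} treat a Gaussian single-index model whose link has nonzero mean derivative. \citet{chen2011} and \citet{lee2022} use forward regression, which relies on smoothness of the regression function. We know of no published result that gives the minimax rate for the whole functional central subspace without restricting how $Y$ depends on the indices. This paper provides one.

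\subsection{Major contributions}

First, we introduce a paired MDDO and show that it identifies $\cS$ locally for every link (Theorem~\ref{thm:id}). The identification is uniform over the infinitely many directions in which $\cS$ can be perturbed. Nondegeneracy of this kind is usually assumed; here it follows from the minimality of $\cS$.

Second, we construct an estimator, exhaustive FSFIR, whose mean squared error is at most of order
\begin{equation}\label{eq:new}
n^{-\frac{2\alpha_2-1}{2\alpha_1+2\alpha_2-1}}\quad\text{in general},\qquad
n^{-\frac{2\alpha_2-1}{\alpha_1+2\alpha_2}}\quad\text{if }\lambda_j\asymp j^{-\alpha_1}
\end{equation}
(Theorem~\ref{thm:main}). For sub-Gaussian predictors this holds in each of three cases:
\begin{itemize}
\item[(a)] under linearity and coverage, the setting of \eqref{eq:old};
\item[(b)] under linearity \textit{without coverage}, if the predictor is regular;
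\item[(c)] with \textit{neither linearity nor coverage}, if the law of the predictor is smooth.
\end{itemize}
No smoothness of the link, moment of $Y$ or eigenvalue gap is assumed, and every $\alpha_2>1/2$ is allowed. The estimator is given neither the eigenfunctions nor the exponents.

Finally, we prove that both rates in \eqref{eq:new} are optimal, even for a known link and Gaussian predictors (Theorem~\ref{thm:lower}).

Several ingredients come from earlier work. Our moment conditions belong to the family of \citet{ma2012}, and the density-weighted pair differences follow \citet{powell1989} and \citet{fan1996}. Augmenting the response by estimated indices is also used by \citet{damian2025}. We choose among approximate roots with the criterion of \citet{fukumizu2009}, and we select the truncation level in the manner of \citet{lepskii1990}. The exponents in \eqref{eq:new} have the form found by \citet{blanchard2018} for linear inverse problems.

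Section~\ref{sec:op} defines the paired MDDO and Section~\ref{sec:principle} relates it to $\cS$. Section~\ref{sec:rate} contains the algorithm and the rates. Examples are in Section~\ref{sec:ex}, closing remarks in Section~\ref{sec:end}, and proofs in the appendices.

\subsection*{Notations}

The predictor $X$ is a centred element of $\cH=L^2[0,1]$ with injective covariance operator $\Gamma$. The eigenvalues of $\Gamma$ are $\lambda_1\ge\lambda_2\ge\cdots$ and its orthonormal eigenfunctions are $\phi_j$. The response lies in a separable Hilbert space $\mathcal Y$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Also $(x\otimes y)z=\ang{x,z}y$, and $P_\cF$ is the orthogonal projection onto $\cF$.

A linear map $A:\R^d\to\cH$ is identified with its $d$ columns, and $A\subset\cF$ means that they lie in $\cF$. We put $|v|_\Gamma^2=\ang{v,\Gamma v}$ and $|A|_\Gamma^2=\tr(A^*\Gamma A)$. The dimension $d\ge1$ of $\cS$ is known. We fix a basis $B=(\beta_1,\dots,\beta_d)$ of $\cS$ with $B^*\Gamma B=I_d$ and set
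\[
U=B^*X,\qquad \delta(A)=|A-BB^*\Gamma A|_\Gamma .
\]
Thus $\delta(A)$ is the distance from $A$ to $\cS$ in the norm $|\cdot|_\Gamma$.

\section{Paired MDDO for Functional Data}\label{sec:op}

\subsection{Review of the MDDO}

Let $(X',Y')$ be an independent copy of $(X,Y)$. For a vector response with finite variance, the operator of \citet{tian2023} is
\[
\mathrm{MDDO}(X|Y)=-\E\big[X\otimes X'\,\|Y-Y'\|\big].
\]
Its image is the closed span of the values of $\E[X|Y]$. It therefore detects only the directions in which the conditional mean of $X$ moves.

\subsection{Paired MDDO}

We modify this operator in two ways. The response is augmented by candidate indices $A^*X$, and $X$ is replaced by weighted pair differences.

Let $k(x,x')=\frac12(1+e^{-\|x-x'\|^2/2})$. Let $\cK_1$ and $\cK_2$ be its reproducing kernel Hilbert spaces on $\R^d$ and $\mathcal Y$, with feature maps $\Phi_1$ and $\Phi_2$. The product kernel has the space $\cK=\cK_1\otimes\cK_2$ and the feature map $\Phi=\Phi_1\otimes\Phi_2$, which has norm one. All three spaces contain the constants. The unit ball of $\cK$ is invariant under rotations of $u$. Its members $g(u,y)$ are uniformly bounded, and so are their first two derivatives in $u$. We write $\nabla g$ for the gradient in $u$.

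Fix a smooth radial function $\chi:\R^d\to[0,1]$ that equals $1$ for $|t|\le1/2$ and $0$ for $|t|\ge1$. For $0<h\le1$ we use one of the two weights
\begin{equation}\label{eq:weights}
K\equiv1\qquad\text{or}\qquad K(u)=K_h(u)=(2\pi)^{-d}\int e^{\mi t^\top u}\chi(ht)\,dt .
\end{equation}

\begin{definition}
For $A:\R^d\to\cH$ and $g\in\cK$, let
\[
T_g(A)=\E\big[K(A^*X-A^*X')\,g(A^*X,Y)\,(X-X')\big].
\]
The \textit{paired MDDO} is the positive semi-definite operator $M(A)$ on $\cH$ with $\ang{v,M(A)v}=\sup_{\|g\|\le1}\ang{v,T_g(A)}^2$.
\end{definition}

Given observations $(X_i,Y_i)$, $i\le n$, put $r_i=n^{-1}\sum_jK(A^*X_i-A^*X_j)(X_i-X_j)$. The sample versions are $\wh T_g(A)=n^{-1}\sum_ig(A^*X_i,Y_i)r_i$ and
\[
\wh M(A)=\frac1{n^2}\sum_{i,j=1}^nk(A^*X_i,A^*X_j)\,k(Y_i,Y_j)\,r_i\otimes r_j .
\]
If $K\equiv1$ then $r_i=X_i-\bar X$. Replacing the kernel by $-\|Y_i-Y_j\|$ then gives the sample MDDO.

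\section{Exhaustive FSFIR via the Paired MDDO}\label{sec:principle}

\subsection{Review of FSFIR}

In our notation, linearity means $\E[X|U]=\Gamma BU$, and coverage means that $\var(\E[X|Y])$ has rank $d$. Together they make the image of the MDDO equal to $\Gamma\cS$. FSFIR projects the data onto $\phi_1,\dots,\phi_m$, takes the $d$ leading eigenfunctions of the sample MDDO, and applies the inverse sample covariance to them. The bound \eqref{eq:old} uses the true $\phi_j$ and a value of $m$ computed from $\alpha_1$ and $\alpha_2$.

\subsection{Principle of exhaustive FSFIR}

We recover $\cS$ as a root of an equation. At $A=B$, the operator $M(A)$ vanishes, up to a smoothing bias, on the directions that are uncorrelated with $A^*X$. We first state the conditions under which this root can be located.

\begin{assumption}\label{as:sg}
There is $L_0$ such that $\E\exp(\ang{v,X}^2/L_0^2)\le2$ whenever $|v|_\Gamma\le1$.
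\end{assumption}

\begin{remark}
\citet{tian2023} state their sub-Gaussian assumption for the unstandardized scores. However, their bound on the inverse sample covariance uses a matrix inequality whose constants depend on the sub-Gaussian norm of the first $m$ standardized scores. Assumption~\ref{as:sg} says that this norm is bounded in $m$. We do not need their assumption on the tails of $Y$.
\end{remark}

Let $\mathcal V$ be the set of random vectors $\Delta^*X\in\R^d$ with $B^*\Gamma\Delta=0$ and $\Delta^*\Gamma\Delta=I_d$. These are the standardized projections of $X$ that are uncorrelated with $U$.

\begin{definition}
The predictor is \textit{regular} if the following hold.
\begin{itemize}
\item[(R1)] $U$ has a density $p$ that is continuous and positive on an open convex set $\Omega$ and zero elsewhere.
\item[(R2)] For each $u_0\in\Omega$ there is $c>0$ such that, for every $V\in\mathcal V$, the law of $(U,V)$ dominates $c$ times Lebesgue measure on some ball of radius $c$ centred in $\{u_0\}\times\R^d$.
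\item[(R3)] The maps $u\mapsto\var(V|U=u)$, $V\in\mathcal V$, have versions that are equicontinuous on compact subsets of $\Omega$.
\end{itemize}
\end{definition}

\begin{assumption}\label{as:design}
One of the following holds.
\begin{itemize}
\item[(a)] The linearity and coverage conditions hold.
\item[(b)] The linearity condition holds and the predictor is regular.
\item[(c)] For $0\le j\le3$, all $v\in\cH$ and all $v_1,\dots,v_j$ with $|v_l|_\Gamma\le1$,
\begin{equation}\label{eq:smooth}
\Big|\E\Big[e^{\mi\ang{v,X}}\prod_{l\le j}\ang{v_l,X}\Big]\Big|\le L_0(1+|v|_\Gamma)^{-3d-3}.
\end{equation}
Moreover $\{p>0\}$ is convex, where $p$ is the continuous density of $U$, which exists by \eqref{eq:smooth}.
\end{itemize}
We take $K\equiv1$ in cases (a) and (b), and $K=K_h$ in case (c).
\end{assumption}

Cases (b) and (c) say nothing about the conditional law of $Y$ given $U$, which we call the \textit{link}.

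Let $\mathfrak M$ be the class of all models that share the following: $d$, $L_0$, the law $Q$ of $(U,Y)$, the case of Assumption~\ref{as:design}, and in case (b) the constants and moduli in (R2) and (R3). From Section~\ref{sec:rate} on they also share the parameters of Assumption~\ref{as:rate}. The constants $c,C$, the symbols $\lesssim,\asymp,O,o$ and the phrase ``$n$ large'' are all uniform over $\mathfrak M$. A constant written $C_0$ depends only on $d$ and $L_0$. Constants may change from line to line.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:sg} and case (c), the predictor is regular, with constants and moduli that are uniform over $\mathfrak M$.
\end{lemma}

The next lemma linearizes $T_g$ at $B$.

\begin{lemma}\label{lem:lin}
Let Assumptions~\ref{as:sg} and~\ref{as:design} hold, and let $\|g\|\le1$. Put $\theta_g=\E[g(U,Y)U]$ and $q=1$ in cases (a) and (b). Put $\theta_g=0$ and $q=p$ in case (c).
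\begin{itemize}
\item[(i)] There is a linear map $\dot T_g$, not depending on $h$, with $|\ang{v,\dot T_g[E]}|\le C_0|v|_\Gamma|E|_\Gamma$. For $|E|_\Gamma\le1/2$ it satisfies
\[
|\ang{v,T_g(B+E)-\Gamma B\theta_g-\dot T_g[E]}|\le C_0|v|_\Gamma\big(h^{2d+3}+h|E|_\Gamma+|E|_\Gamma^2\big).
\]
\item[(ii)] Define $J_g(\Delta)=\Delta^*\dot T_g[\Delta]-\Delta^*\Gamma\Delta\,\theta_g\in\R^d$. If $B^*\Gamma\Delta=0$ and $|\Delta|_\Gamma=1$, then
\[
J_g(\Delta)=\E\big[q(U)\var(\Delta^*X|U)\nabla g(U,Y)-b_\Delta(U)g(U,Y)\big].
\]
The function $b_\Delta$ does not depend on $g$, and $\E|b_\Delta(U)|^2\le C$. Also $|b_\Delta(u)|\le|u|$ in cases (a) and (b), and $|b_\Delta(u)|\le C/p(u)$ in case (c).
\end{itemize}
\end{lemma}

The vector $J_g(\Delta)$ is the leading term of the moment condition when $\cS$ is tilted by $\Delta$. Write $\mu(u)=\E[\Phi_2(Y)|U=u]$.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{as:sg} and~\ref{as:design} hold.
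\begin{itemize}
\item[(i)] There is $c>0$ such that $\sup_{\|g\|\le1}|J_g(\Delta)|\ge c|\Delta|_\Gamma^2$ whenever $B^*\Gamma\Delta=0$.
\item[(ii)] In cases (b) and (c), for each $\ve>0$ there is $\ve'>0$, uniform over $\mathfrak M$, such that $A^*\Gamma A=I_d$ and $\delta(A)\ge\ve$ imply
\[
\E\big\|\mu(U)-\E[\mu(U)|A^*X]\big\|^2\ge\ve'.
\]
\end{itemize}
\end{theorem}

Part (i) takes over the role of coverage: it says that $\cS$ is a nondegenerate root. There may be other roots far from $\cS$, and part (ii) lets a prediction criterion discard them.

\section{Algorithm and Corresponding Asymptotic Properties}\label{sec:rate}

\subsection{Exhaustive FSFIR algorithm}

We observe $2n$ independent copies of $(X,Y)$ and split them into two halves. Put $h=n^{-1/(4d+6)}$ and $\eta=1/\log n$.

The first half supplies the truncation. Let $\wt\Gamma$ be its average of $X\otimes X$. Let $\cH_\rho$ be the span of the eigenfunctions of $\wt\Gamma$ with eigenvalue at least $\rho$. Define
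\begin{gather*}
\wt N(\rho)=\tr\{\wt\Gamma(\wt\Gamma+\rho I)^{-1}\},\qquad\tau_\rho=\{\wt N(\rho)/n\}^{1/2},\\
\cG=\{\rho=2^{-j}\in[1/n,1]:\ \log^2n\le\wt N(\rho)\le\sqrt n\},\qquad\rho_0=\min\cG .
\end{gather*}
Both $\cH_\rho$ and $\tau_\rho$ grow as $\rho$ decreases, and $\dim\cH_\rho\le2\wt N(\rho)$.

Everything else is computed from the second half. Its average is denoted by $\E_n$, and $\wh\Gamma=\E_n[X\otimes X]$. Define
\begin{align*}
\wh D_\rho(A)^2&=\sup\{\ang{v,\wh M(A)v}:\ v\in\cH_\rho,\ A^*\wh\Gamma v=0,\ |v|_{\wh\Gamma}\le1\},\\
\wh\ell(A)&=\inf_{F:\cK_1\to\cK_2}\big\{\E_n\|\Phi_2(Y)-F\Phi_1(A^*X)\|^2+\eta\|F\|_{\HS}^2\big\}.
\end{align*}
The first quantity is a generalized eigenvalue and the second is the value of a kernel ridge regression. Let $\ell(A)$ be defined like $\wh\ell(A)$ with $\E$ in place of $\E_n$. For a constant $\kappa$, the set of approximate roots at level $\rho\in\cG$ is
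\[
\cC_\rho=\{A\subset\cH_\rho:\ A^*\wh\Gamma A=I_d,\ \wh D_{\rho'}(A)\le\kappa\tau_{\rho'}\text{ for all }\rho'\in\cG,\ \rho'\le\rho\}.
\]
These sets grow as $\rho$ decreases. They are invariant under $A\mapsto AO$ for orthogonal $O$.

\begin{algo}[Exhaustive FSFIR]\label{alg}~
\begin{enumerate}
\item Let $\wt A$ minimize $\wh\ell$ over $\cC_{\rho_0}$.
\item Let $\wh\rho$ be the largest $\rho\in\cG$ such that some $A\in\cC_\rho$ has $|A-\wt A|_{\wh\Gamma}\le\eta$. Let $\wh A$ be such an $A$.
\item Return $\wh\cS=\mathrm{Im}(\wh A)$.
\end{enumerate}
\end{algo}

If $\cG$ or $\cC_{\rho_0}$ is empty, or if $\wh\Gamma$ is singular on $\cH_{\rho_0}$, we return a fixed $d$-dimensional subspace. Otherwise the sets involved are compact and the criteria are continuous, and we make the choices measurably.

\subsection{Convergence rate of the estimator}

\begin{assumption}[Rate-type condition]\label{as:rate}
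There are $L\ge1$, $\alpha_1>1$, $\alpha_0\in[1,\alpha_1]$ and $\alpha_2>1/2$ such that $\tr\,\Gamma\le L$ and, for some choice of eigenbasis,
\[
L^{-1}j^{-\alpha_1}\le\lambda_j\le Lj^{-\alpha_0},\qquad|\ang{\beta_i,\phi_j}|\le Lj^{-\alpha_2}\qquad(i\le d,\ j\ge1).
\]
\end{assumption}

For $\alpha_0=1$ the upper bound on $\lambda_j$ follows from $\tr\,\Gamma\le L$. The assumption is then the rate-type condition of \citet{tian2023}. Put
\[
\vartheta=\frac{2\alpha_2-1}{\alpha_1+2\alpha_2-1+\alpha_1/\alpha_0}.
\]
The following two propositions treat the two halves of the sample.

\begin{proposition}\label{prop:trunc}
Under Assumptions~\ref{as:sg} and~\ref{as:rate}, there is a nonrandom $\rho_*$ such that the following hold with probability at least $1-C/n$. Write $\tau_*=\tau_{\rho_*}$ and $B_*=P_{\cH_{\rho_*}}B$.
\begin{itemize}
\item[(i)] $\rho_*\in\cG$ and $\tau_*^2/\rho_*\le Cn^{-\vartheta}$.
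\item[(ii)] $\rho_*\|v\|^2\le2|v|_\Gamma^2$ for all $v\in\cH_{\rho_*}$.
\item[(iii)] $|B_*-B|_\Gamma\le8\tau_*$ and $\|B_*-B\|_{\HS}\le5\tau_*/\sqrt{\rho_*}$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:conc}
Let Assumptions~\ref{as:sg} and~\ref{as:design} hold, and put $\cF_\rho=\cS+\cH_\rho$. Given the first half of the sample, the following hold with probability at least $1-C/n$, simultaneously for all $\rho\in\cG$, $v,v'\in\cF_\rho$, $A\subset\cF_\rho$ and $\|g\|\le1$.
\begin{itemize}
\item[(i)] $|\ang{v,(\wh\Gamma-\Gamma)v'}|\le C_0\tau_\rho|v|_\Gamma|v'|_\Gamma$.
\item[(ii)] If $e=|A-B|_\Gamma\le1/2$, then
\[
|\ang{v,\wh T_g(A)-\Gamma B\theta_g-\dot T_g[A-B]}|\le C_0|v|_\Gamma(\tau_\rho+\eta e+e^2).
\]
\item[(iii)] If $|A|_\Gamma\le2\sqrt d$, then $|\wh\ell(A)-\ell(A)|\le\eta$.
\end{itemize}
\end{proposition}

Together with Theorem~\ref{thm:id}, they give our main result.

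\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sg}--\ref{as:rate} hold. There is $\kappa_0=\kappa_0(d,L_0)$ such that, for each fixed $\kappa\ge\kappa_0$, Algorithm~\ref{alg} satisfies
\[
\sup_{\mathfrak M}\E\|P_{\wh\cS}-P_\cS\|^2\le Cn^{-\vartheta}.
\]
\end{theorem}

The choices $\alpha_0=1$ and $\alpha_0=\alpha_1$ give \eqref{eq:new}. For example, when $\alpha_1=\alpha_2=2$ the two exponents are $3/7$ and $1/2$, while the exponent in \eqref{eq:old} is below $1/3$.

An arbitrary link cannot be estimated at any prescribed rate. This does no harm, because $\wh\ell$ only has to bring $\wt A$ into a fixed neighbourhood of $\cS$. Inside that neighbourhood the accuracy comes from the constraints, whose bias does not depend on the smoothness of the link.

The rate cannot be improved. Let $\pi_u$ be the law of $Y$ given $U=u$, and let $H^2(\pi,\pi')=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$.

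\begin{theorem}\label{thm:lower}
Let $Q$ be any law under which $U\sim N(0,I_d)$, no projection of $U$ of rank less than $d$ is sufficient for $Y$, and $H(\pi_u,\pi_{u'})\le L_\pi|u-u'|$ for some $L_\pi$ and all $u,u'$. Let $\mathfrak M$ be the class of case (c), with $L_0$ and $L$ large enough in terms of $d,\alpha_1,\alpha_2$. Then, for $n$ large,
\[
\inf_{\wh\cS}\sup_{\mathfrak M}\E\|P_{\wh\cS}-P_\cS\|^2\ge cn^{-\vartheta},
\]
where the infimum is over all estimators. The bound remains true when the supremum is restricted to Gaussian predictors.
\end{theorem}

The Hellinger condition holds, for instance, if $Y=f(U)+\epsilon$ with $f$ Lipschitz and $\epsilon\sim N(0,1)$ independent of $X$.

\section{Examples}\label{sec:ex}

Write $X=\sum_j\sqrt{\lambda_j}\,\omega_j\phi_j$.

\begin{example}[Gaussian predictors]
Cases (b) and (c) hold for every $\cS$ and every link. Take $Y=\mathrm{sign}(U_1\cdots U_d)$ with $d\ge3$. Then $\E[X|Y]=0$ and $\var(X|Y)=\Gamma$, so neither the MDDO nor the second inverse moment carries any information. Theorem~\ref{thm:main} still applies.
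\end{example}

\begin{example}[Independent non-Gaussian scores]
Let the $\omega_j$ be i.i.d.\ and sub-Gaussian, with a continuous density that is positive exactly on an interval. Suppose that their characteristic function satisfies $|\varphi^{(j)}(x)|\le C(1+|x|)^{-3d-6}$ for $j\le3$. Standardized finite mixtures of nondegenerate normal laws qualify. Then Assumption~\ref{as:sg} holds, and case (c) holds for every $\cS$.

To check \eqref{eq:smooth}, put $w(x)=(1+cx^2)^{-(3d+6)/2}$. We have $|\varphi(x)|\le1-x^2/4$ near $0$, and $|\varphi|$ stays away from $1$ elsewhere. Hence $|\varphi|\le w$ for small $c$. Also $|\varphi'(x)|\le C|x|w(x)$ and $|\varphi''|+|\varphi'''|\le Cw$. Let $a_l=\sqrt{\lambda_l}\ang{v,\phi_l}$, so that $|a|=|v|_\Gamma$. The left side of \eqref{eq:smooth} is the modulus of a $j$th derivative of $\prod_l\varphi(a_l)$ along vectors in the unit ball of $\ell^2$. By the product rule and the Cauchy--Schwarz inequality, it is at most
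\[
C(1+|a|)^3\prod_lw(a_l)\le C(1+|a|)^3w(|a|).
\]
For convexity, split off from $U$ the contribution of $d$ scores with linearly independent coefficient vectors. Then $\{p>0\}$ is the sum of an open parallelepiped, possibly unbounded, and the convex support of the remainder.

Linearity can fail in this example. If $\E\omega_1^3\ne0$ and $U=(\omega_1+2\omega_2)/\sqrt5$, then $2\omega_1-\omega_2$ is uncorrelated with $U$ but correlated with $U^2$.
\end{example}

\begin{example}[A regular predictor that is not smooth]
Let $X=\Gamma BU+\sigma(U)G$, where $U$ is standardized and uniform on a convex body. Here $G\sim N(0,\Gamma-\Gamma BB^*\Gamma)$ is independent of $U$, and $\sigma$ is positive, bounded and continuous with $\E\sigma(U)^2=1$. Given $U=u$, every $V\in\mathcal V$ has the law $N(0,\sigma(u)^2I_d)$. So case (b) holds, although \eqref{eq:smooth} fails.
\end{example}

\begin{example}[Linearity alone is not enough]
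Let $\lambda_j=j^{-\alpha_1}$ and start from independent standard normal scores. With probability $1-1/(4n)$, replace $\omega_2$ by $\omega_1$ times an independent random sign. Consider the two models $Y=\omega_j^2$, $j=1,2$. They have the same $Q$. They satisfy linearity and Assumptions~\ref{as:sg} and~\ref{as:rate} with constants free of $n$.

The central subspace of model $j$ is $\mathrm{span}(\phi_j)$. Indeed, a projection that determines $Y$ almost surely also does so under the Gaussian component of the mixture. The two laws of the sample are within total variation distance $1/2$, while the two projections are at distance $1$. Every estimator therefore has risk at least $1/8$ in one of the two models. So regularity cannot simply be deleted from case (b).
\end{example}

\section{Concluding Remarks}\label{sec:end}

For a predictor with a smooth law, the functional central subspace can be estimated at the rate of a functional linear regression, whatever the link. \citet{tian2023} asked for a decision-theoretic study of FSFIR and for an extension to functional responses. Theorems~\ref{thm:main} and~\ref{thm:lower} supply both for the exhaustive estimator; they do not analyse the original algorithm.

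The results have limits. Algorithm~\ref{alg} involves nonconvex optimization, and we make no claim about its running time or its numerical performance. It requires $d$, an upper bound for $L_0$, and the choice of weight in \eqref{eq:weights}. The constant in Theorem~\ref{thm:main} depends on $Q$ through a compactness argument and is not explicit. We have not tried to optimize the order $3d+3$ in \eqref{eq:smooth}.

\section*{Supplementary Materials}
The appendices after the references prove all the lemmas, propositions and theorems above.

\begin{thebibliography}{99}\small
\bibitem[Balasubramanian et~al.(2022)]{bala2022} Balasubramanian, K., M\"uller, H.-G. and Sriperumbudur, B.~K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.
\bibitem[Blanchard and M\"ucke(2018)]{blanchard2018} Blanchard, G. and M\"ucke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. \textit{Found. Comput. Math.} 18, 971--1013.
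\bibitem[Bogovskii(1979)]{bogovskii1979} Bogovskii, M.~E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. \textit{Soviet Math. Dokl.} 20, 1094--1098.
\bibitem[Chen et~al.(2011)]{chen2011} Chen, D., Hall, P. and M\"uller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. \textit{Ann. Statist.} 39, 1720--1747.
\bibitem[Chen et~al.(2023)]{chen2023} Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J.~S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777; \textit{Statist. Sinica}, doi:10.5705/ss.202023.0396.
\bibitem[Cook(1998)]{cook1998} Cook, R.~D. (1998). \textit{Regression Graphics}. Wiley.
\bibitem[Damian et~al.(2025)]{damian2025} Damian, A., Lee, J.~D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
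\bibitem[Fan and Li(1996)]{fan1996} Fan, Y. and Li, Q. (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \textit{Econometrica} 64, 865--890.
\bibitem[Ferr\'e and Yao(2003)]{ferre2003} Ferr\'e, L. and Yao, A.-F. (2003). Functional sliced inverse regression analysis. \textit{Statistics} 37, 475--488.
\bibitem[Fukumizu et~al.(2009)]{fukumizu2009} Fukumizu, K., Bach, F.~R. and Jordan, M.~I. (2009). Kernel dimension reduction in regression. \textit{Ann. Statist.} 37, 1871--1905.
\bibitem[Hall and Horowitz(2007)]{hall2007} Hall, P. and Horowitz, J.~L. (2007). Methodology and convergence rates for functional linear regression. \textit{Ann. Statist.} 35, 70--91.
\bibitem[Lee and Shao(2018)]{lee2018} Lee, C.~E. and Shao, X. (2018). Martingale difference divergence matrix and its application to dimension reduction for stationary multivariate time series. \textit{J. Amer. Statist. Assoc.} 113, 216--229.
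\bibitem[Lee and Li(2022)]{lee2022} Lee, K.-Y. and Li, L. (2022). Functional sufficient dimension reduction through average Fr\'echet derivatives. \textit{Ann. Statist.} 50, 904--929.
\bibitem[Lepskii(1990)]{lepskii1990} Lepskii, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \textit{Theory Probab. Appl.} 35, 454--466.
\bibitem[Li(1991)]{li1991} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.} 86, 316--327.
\bibitem[Ma and Zhu(2012)]{ma2012} Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \textit{J. Amer. Statist. Assoc.} 107, 168--179.
\bibitem[Mai et~al.(2023)]{mai2023} Mai, Q., Shao, X., Wang, R. and Zhang, X. (2023). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. \textit{Statist. Sinica}.
\bibitem[Pinelis and Sakhanenko(1986)]{pinelis1986} Pinelis, I.~F. and Sakhanenko, A.~I. (1986). Remarks on inequalities for large deviation probabilities. \textit{Theory Probab. Appl.} 30, 143--148.
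\bibitem[Powell et~al.(1989)]{powell1989} Powell, J.~L., Stock, J.~H. and Stoker, T.~M. (1989). Semiparametric estimation of index coefficients. \textit{Econometrica} 57, 1403--1430.
\bibitem[Tian et~al.(2023)]{tian2023} Tian, S., Yu, Z. and Chen, R. (2023). Functional slicing-free inverse regression via martingale difference divergence operator. arXiv:2307.12537.
\bibitem[Tian et~al.(2026)]{tian2026} Tian, S., Yu, Z., Li, B., Chen, G. and Chen, R. (2026). MDDO: an analytical spectral operator for supervised contrastive representation learning on continuous signals. arXiv:2611.38543.
\bibitem[Xu et~al.(2026)]{xu2026} Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\bibitem[Zhu and Zeng(2006)]{zhu2006} Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. \textit{J. Amer. Statist. Assoc.} 101, 1638--1651.
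\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:reg}}

Let $\xi$ be a product of at most two variables $\ang{v_l,X}$ with $|v_l|_\Gamma\le1$; the empty product is allowed. Since $|Bt|_\Gamma=|t|$, Fourier inversion and \eqref{eq:smooth} show that
\begin{equation}\label{eq:C1}
u\mapsto p(u)\E[\xi|U=u]\ \text{ is $C^1$, and it and its gradient are bounded by }C_0 .
\end{equation}
This gives (R1) and (R3) with $\Omega=\{p>0\}$. Because $3d+3>2d+1$, the same argument shows that $(U,V)$ has a $C_0$-Lipschitz density for each $V\in\mathcal V$.

Fix $u_0\in\Omega$. For small $\ve$, Assumption~\ref{as:sg} gives
\[
\mathbb P\{|U-u_0|\le\ve,\ |V|\le\log(1/\ve)\}\ge c\ve^d,
\]
with $c>0$ depending on $u_0$ but not on $V$. So the joint density is at least $c'\log^{-d}(1/\ve)$ at some point $(u_1,w)$ with $|u_1-u_0|\le\ve$. On the ball of radius $\ve$ about $(u_0,w)$ it is then at least $c'\log^{-d}(1/\ve)-2C_0\ve$. This exceeds $\ve$ when $\ve$ is small, which proves (R2). \qed

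\section{Proof of Lemma \ref{lem:lin}}

(i) Write $K(u)=\int e^{\mi t^\top u}\nu(dt)$. Here $\nu$ is the unit mass at $0$ in cases (a) and (b), and $\nu(dt)=(2\pi)^{-d}\chi(ht)\,dt$ in case (c). Let $|v|_\Gamma=1$ and define
\[
a^g_k(t,A)=\E\big[e^{\mi\ang{At,X}}g(A^*X,Y)\ang{v,X}^k\big],\qquad k=0,1 .
\]
Let $a_k^1$ be the same quantity with $g\equiv1$. By independence,
\begin{equation}\label{eq:fourier}
\ang{v,T_g(A)}=\int\Big(a_1^g\,\overline{a_0^1}-a_0^g\,\overline{a_1^1}\Big)\,d\nu .
\end{equation}
Let $\partial^j$ denote the $j$th derivative in $A$ along a direction $E$ with $|E|_\Gamma=1$. By Assumption~\ref{as:sg}, $|\partial^ja_k^g|\le C_0(1+|t|)^j$ for $j\le2$.

In cases (a) and (b), let $\dot T_g$ be the derivative of $T_g$ at $B$. Conditional independence and linearity give $T_g(B)=\E[g(U,Y)X]=\Gamma B\theta_g$. Taylor's formula completes the proof.

In case (c), $|A-B|_\Gamma\le1/2$ implies $|At|_\Gamma\ge|t|/2$. So \eqref{eq:smooth} gives $|\partial^ja_k^1|\le C_0(1+|t|)^{j-3d-3}$ for $j\le2$. The $j$th derivative of the integrand in \eqref{eq:fourier} obeys the same bound, which is integrable on $\R^d$. Define $T_g^\circ$ by \eqref{eq:fourier} with $\nu(dt)=(2\pi)^{-d}dt$, and let $\dot T_g$ be its derivative at $B$. The two measures agree on $|t|\le1/(2h)$, so
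\[
|\partial^j\ang{v,T_g-T_g^\circ}|\le C_0h^{2d+3-j},\qquad j=0,1 .
\]
By Fourier inversion and $Y\indep X\mid U$,
\[
\ang{v,T_g^\circ(B)}=\E\big[g(U,Y)p(U)\{\ang{v,X}-\E(\ang{v,X}|U)\}\big]=0 .
\]
Taylor's formula again completes the proof.

(ii) Let $Z=\Delta^*X$, and let primes denote the independent copy. The derivative of $\Delta^*T_g(B+\ve\Delta)$ at $\ve=0$ is
\begin{multline}\label{eq:deriv}
\E\big[K(U-U')(Z-Z')Z^\top\nabla g(U,Y)\big]\\
+\E\big[g(U,Y)(Z-Z')(Z-Z')^\top\nabla K(U-U')\big].
\end{multline}
In cases (a) and (b) we have $K\equiv1$ and $\E[Z|U]=0$. So \eqref{eq:deriv} equals $\E[\var(Z|U)\nabla g]$, and we take $b_\Delta(u)=\Delta^*\Gamma\Delta\,u$.

In case (c), $J_g(\Delta)$ is the limit of \eqref{eq:deriv} as $h\to0$. Put
\[
\Lambda(u,z)=p(u)\E[(z-Z)(z-Z)^\top|U=u].
\]
By \eqref{eq:C1}, its row-wise divergence in $u$ is continuous and bounded by $C(1+|z|^2)$. Integrate out the primed copy in \eqref{eq:deriv}. Since $K_h$ is an approximate identity with constant $L^1$ norm, the two terms converge to
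\[
\E\big[p(U)(Z-\E[Z|U])Z^\top\nabla g\big]\qquad\text{and}\qquad\E\big[g\,\mathrm{div}_u\Lambda(U,Z)\big].
\]
Now use $Y\indep Z\mid U$ and put $b_\Delta(U)=-\E[\mathrm{div}_u\Lambda(U,Z)|U]$. Then $|b_\Delta(U)|\le C(1+\E[|Z|^2|U])$. The two bounds on $b_\Delta$ follow from Assumption~\ref{as:sg} and \eqref{eq:C1}. \qed

\section{Proof of Theorem \ref{thm:id}}

For $f\in\cK_2$, write $\mu_f(u)=\ang{f,\mu(u)}=\E[f(Y)|U=u]$. We need two lemmas.

\begin{lemma}\label{lem:min}
\textup{(i)} The spaces $\cK_1$ and $\cK_2$ are dense in $L^2(\pi)$ for every probability measure $\pi$ on their domains.

\textup{(ii)} Under (R1), there is no $a\in\R^d\setminus\{0\}$ such that $a^\top\nabla\mu_f=0$ on $\Omega$, in the sense of distributions, for all $f\in\cK_2$.
\end{lemma}

\begin{proof}
(i) If $f\in L^2(\pi)$ is orthogonal to the space, then $\int e^{z\ang{s,y}}e^{-\|y\|^2/2}f(y)\,\pi(dy)=0$ for all $s$ and all real $z$. The integral is entire in $z$, so it vanishes at $z=\mi$. A finite signed measure on a separable Hilbert space is determined by its Fourier transform. Hence $f=0$.

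(ii) Suppose such an $a$ exists. Since $\Omega$ is convex, each $\mu_f$ is almost everywhere a function of $P_{a^\perp}u$. So $\E[f(Y)|X]=\E[f(Y)|P_{a^\perp}U]$ for $f\in\cK_2$. By (i) this extends to all bounded measurable $f$. Then $Y\indep X\mid P_{a^\perp}U$, which contradicts the minimality of $\cS$.
\end{proof}

\begin{lemma}[\citealt{bogovskii1979}]\label{lem:bog}
Let $O\subset\R^r$ be a ball of radius $\ve$, and let $w\in L^2(O)$ have integral zero. There is $\Psi\in H_0^1(O;\R^r)$ with $\mathrm{div}\,\Psi=w$ and $\|D\Psi\|_2+\ve^{-1}\|\Psi\|_2\le C(r)\|w\|_2$.
\end{lemma}

The dependence on $\ve$ follows by scaling. For $r=1$, $\Psi$ is an antiderivative of $w$.

\paragraph{Proof of (i).}
In case (a), coverage means that $\var(\E[U|Y])$ is nonsingular. By Lemma~\ref{lem:min}(i), the linear map $f\mapsto\theta_f=\E[f(Y)U]$ therefore sends $\cK_2$ onto $\R^d$. For $g(u,y)=f(y)$ we have $J_g(\Delta)=-\Delta^*\Gamma\Delta\,\theta_f$, and the claim follows.

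Now consider cases (b) and (c), where the predictor is regular. The map $J_g$ is homogeneous of degree two. If the claim fails, there are models in $\mathfrak M$ and maps $\Delta_k$, with $B^*\Gamma\Delta_k=0$ and $|\Delta_k|_\Gamma=1$, such that $\sup_{\|g\|\le1}|J_g(\Delta_k)|\to0$. All these models have the same law of $(U,Y)$.

\textit{Step 1: passing to the limit.} Since $\Gamma$ has infinite rank, we can write $\Delta_k^*X=D_k^\top V_k$ with $V_k\in\mathcal V$ and $\|D_k\|_{\HS}=1$. The maps $S_k(u)=\var(V_k|U=u)$ are bounded in $L^2(p)$ and locally equicontinuous. Hence they are locally uniformly bounded on $\Omega$. By (R2) and continuity, $S_k(u)\succeq c(u)I_d$ with $c(u)>0$ independent of $k$.

Along a subsequence, $D_k\to D\ne0$, and $S_k\to S$ locally uniformly and in $L^1(p)$. The limit $S$ is continuous and positive definite. We may also assume that $b_{\Delta_k}\to b$ weakly in $L^2(p)$, where $b$ is locally bounded on $\Omega$. Lemma~\ref{lem:lin}(ii) gives
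\[
\E\big[q(U)D^\top S(U)D\,\nabla g(U,Y)-b(U)g(U,Y)\big]=0\qquad\text{for all }g\in\cK .
\]

Take $g(u,y)=\psi(u)\{f(y)-a\}$ with $\psi\in\cK_1$, $f\in\cK_2$ and $a\in\R$. The space $\cK_1$ contains the Schwartz functions with compactly supported Fourier transform. These approximate any $\psi\in C_c^\infty(\Omega)$ and its gradient uniformly.

Put $\mathcal L=\mathrm{Im}(D^\top)\ne\{0\}$, $\mathsf A=pq\,D^\top SD$ and $\mathsf b=pP_{\mathcal L}b$. We obtain
\begin{equation}\label{eq:weak}
\int(\mu_f-a)(\mathsf A\nabla\psi-\mathsf b\psi)\,du=0\qquad(\psi\in C_c^\infty(\Omega),\ a\in\R).
\end{equation}
The symmetric matrix $\mathsf A(u)$ is continuous in $u$. It vanishes on $\mathcal L^\perp$ and is positive definite on $\mathcal L$.

\textit{Step 2: $\mu_f$ is constant along $\mathcal L$.} Fix $u_0\in\Omega$ and write $u=(u_1,u_2)\in\mathcal L\times\mathcal L^\perp$. Let $O_1\times O_2$ be a product of balls of small radius $\ve$ centred at $u_0$. If $\mathcal L=\R^d$, the second factor is absent.

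Only derivatives in $u_1$ occur in \eqref{eq:weak}. Take $\psi=\psi_1(u_1)\psi_2(u_2)$, with $\psi_1$ in a countable subset of $C_c^\infty(O_1)$ that is dense in $H_0^1(O_1)$. We find that, for almost every $u_2\in O_2$, \eqref{eq:weak} holds with the integral over $O_1$ alone, for all $a\in\R$ and $\psi\in H_0^1(O_1)$.

Fix such a $u_2$. Let $a$ be the mean of $\mu_f(\cdot,u_2)$ on $O_1$, put $w=\mu_f(\cdot,u_2)-a$, and take $\Psi$ from Lemma~\ref{lem:bog}. Regard $\mathsf A$ and $\mathsf A_0=\mathsf A(u_0)$ as operators on $\mathcal L$. Apply the $i$th coordinate of the identity to $\psi=(\mathsf A_0^{-1}\Psi)_i$ and sum over $i$. This gives
\[
\int_{O_1}w\,\tr(\mathsf A\mathsf A_0^{-1}D\Psi)=\int_{O_1}w\,\mathsf b^\top\mathsf A_0^{-1}\Psi .
\]
Since $\tr(D\Psi)=w$, it follows that
\[
\|w\|_2^2\le C(u_0)\Big(\sup_{O_1\times O_2}\|\mathsf A-\mathsf A_0\|+\ve\Big)\|w\|_2^2 .
\]
For small $\ve$ this forces $w=0$. So the distributional derivatives of every $\mu_f$ along $\mathcal L$ vanish near each point of $\Omega$. This contradicts Lemma~\ref{lem:min}(ii). \qed

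\paragraph{Proof of (ii).}
Suppose the claim fails. Then there are models in $\mathfrak M$, maps $A_k$ with $A_k^*\Gamma A_k=I_d$ and $\delta(A_k)\ge\ve$, and bounded measurable functions $F_k$ with
\[
\E\|\mu(U)-F_k(A_k^*X)\|^2\to0 .
\]
Write $A_k^*X=R_k^\top U+D_k^\top V_k$ with $V_k\in\mathcal V$. Then $R_k^\top R_k+D_k^\top D_k=I_d$ and $\|D_k\|_{\HS}\ge\ve$. Along a subsequence, $(R_k,D_k)\to(R,D)$ with $D\ne0$.

The null space of $(R^\top,D^\top)$ in $\R^{2d}$ has dimension $d$, and it differs from $\{0\}\times\R^d$ because $D\ne0$. So it contains a vector $(a,a')$ with $a\ne0$. This vector is a limit of null vectors $(a_k,a_k')$ of $(R_k^\top,D_k^\top)$.

Fix $u_0\in\Omega$, and let $(u_0,w_k)$ be the centre provided by (R2) for $V_k$. On a fixed ball about $(u_0,0)$, the functions
\[
(u,w)\mapsto F_k\big(R_k^\top u+D_k^\top(w+w_k)\big)
\]
converge in $L^2$ to $\mu(u)$. The $k$th function has zero distributional derivative along $(a_k,a_k')$. In the limit, $a^\top\nabla\mu_f=0$ near $u_0$ for all $f\in\cK_2$. Since $u_0$ is arbitrary and $a$ does not depend on it, this contradicts Lemma~\ref{lem:min}(ii). \qed

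\section{Concentration Inequalities}

We use the following form of Bernstein's inequality.

\begin{lemma}[\citealt{pinelis1986}]\label{lem:bern}
Let $\zeta$ take values in a separable Hilbert space and satisfy $\E\exp(\|\zeta\|/M)\le2$. For $1\le x\le n$, the mean of $n$ independent copies of $\zeta$ lies within $CM\sqrt{x/n}$ of $\E\zeta$ with probability at least $1-2e^{-x}$. Here $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:ulln}
Let Assumption~\ref{as:sg} hold, and let $\cF\subset\cH$ be a fixed subspace of dimension $m$, with $1\le m\le3\sqrt n$. Let $\Xi(t,u,y)$, $|t|\le1/h$, be a measurable map into a separable Hilbert space such that $\|\Xi\|\le1$ and
\[
\|\Xi(t,u,y)-\Xi(t',u',y)\|\le n(1+|u|)(|u-u'|+|t-t'|).
\]
Then, with probability at least $1-C/n$,
\[
\|(\E_n-\E)[\Xi(t,A^*X,Y)\,\xi\xi']\|\le C_0\sqrt{m\log n/n}
\]
for all $t$, all $A\subset\cF$ with $|A|_\Gamma\le2\sqrt d$, and all $\xi,\xi'\in\{1\}\cup\{\ang{v,X}:v\in\cF,\ |v|_\Gamma\le1\}$.
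\end{lemma}

\begin{proof}
Let $z\in\R^m$ collect the inner products of $X$ with a $\Gamma$-orthonormal basis of $\cF$. In these coordinates the parameters range over a set of radius $O(n)$ in a space of dimension at most $C_0m$. So an $n^{-4}$-net has at most $\exp(C_0m\log n)$ points. Lemma~\ref{lem:bern}, with $x$ a large multiple of $m\log n$, gives the bound on the net.

The summand is Lipschitz in the parameters with constant $C_0n(1+|z|)^4$. The expectation of this constant is at most $C_0n^2$. By Markov's inequality, its sample mean is at most $C_0n^3$ with probability at least $1-1/n$. Leaving the net therefore costs at most $C_0/n$.
\end{proof}

\section{Proof of Proposition \ref{prop:trunc}}

We may assume that $n$ is large. Put $s=(2\alpha_2-1)/\alpha_1$, so that $\vartheta=s/(s+1+1/\alpha_0)$. Let $\Gamma_\rho=\Gamma+\rho I$, $\wt\Gamma_\rho=\wt\Gamma+\rho I$ and $N(\rho)=\tr(\Gamma\Gamma_\rho^{-1})$. For $\rho\le1$, Assumption~\ref{as:rate} gives
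\begin{equation}\label{eq:N}
c\rho^{-1/\alpha_1}\le N(\rho)\le C\rho^{-1/\alpha_0}\le C/\rho .
\end{equation}
When $\alpha_0=1$, the upper bound comes from the trace. There is also a constant $C_b$ with
\begin{equation}\label{eq:bias}
\|e^{-u\Gamma}B\|_{\HS}^2\le dL^2\sum_jj^{-2\alpha_2}e^{-2uj^{-\alpha_1}/L}\le C_b\min(1,u^{-s}).
\end{equation}
To see this, let $u\ge1$ and $j_0=u^{1/\alpha_1}$. Each term with $j\le j_0$ is $O(j_0^{-2\alpha_2})$, and the remaining terms sum to $O(j_0^{1-2\alpha_2})$.

Let $\rho=\rho_*$ be the largest number $2^{-j}\le1$ with $C_b\rho^{s+1}\le N(\rho)/n$, and write $N=N(\rho)$. By \eqref{eq:N}, $\rho^s\lesssim n^{-\vartheta}$. By maximality and $N\le2N(2\rho)$, we have $N\asymp n\rho^{s+1}$. Using \eqref{eq:N} again gives
\[
\rho\ge1/n\qquad\text{and}\qquad n^{c}\lesssim N\lesssim n^{1/(s+2)}.
\]

Let $z=\Gamma_\rho^{-1/2}X$. By Assumption~\ref{as:sg} and Jensen's inequality, $\E\exp\{\|z\|^2/(L_0^2N)\}\le2$. The same holds for $X$ with $\tr\,\Gamma$ in place of $N$. Apply Lemma~\ref{lem:bern} with $x=\log n$ to $z\otimes z$, $\|z\|^2$ and $X\otimes z$. Since $N\sqrt{\log n/n}\to0$, with probability at least $1-6/n$ we have
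\begin{equation}\label{eq:first}
\begin{gathered}
\tfrac34\Gamma_\rho\preceq\wt\Gamma_\rho\preceq\tfrac54\Gamma_\rho,\qquad
|\tr(\Gamma_\rho^{-1}\wt\Gamma)-N|\le N/4,\\
\|\Gamma_\rho^{-1/2}(\wt\Gamma-\Gamma)\|\le C\sqrt{N\log n/n}.
\end{gathered}
\end{equation}
The first two relations give $N/2\le\wt N(\rho)\le2N$, and (i) follows. For $v\in\cH_\rho$,
\[
2\rho\|v\|^2\le\ang{v,\wt\Gamma_\rho v}\le\tfrac54(|v|_\Gamma^2+\rho\|v\|^2),
\]
which gives (ii).

For (iii), let $t=1/\rho$. If $0<w\le t$ and $\lambda\ge0$, then $\lambda+\rho\le e^{w\lambda}/w$. With \eqref{eq:first} this yields $\|e^{-w\wt\Gamma}\Gamma_\rho^{1/2}\|\le2w^{-1/2}$. Duhamel's formula states that
\[
e^{-t\Gamma}B-e^{-t\wt\Gamma}B=\int_0^te^{-(t-u)\wt\Gamma}(\wt\Gamma-\Gamma)e^{-u\Gamma}B\,du .
\]
Put $a=\min(s,1)/2$. By \eqref{eq:bias} and \eqref{eq:first}, the Hilbert--Schmidt norm of the right side is at most
\[
C\sqrt{\frac{N\log n}n}\int_0^t(t-u)^{-1/2}u^{-a}\,du
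\le C\rho^a\sqrt{\frac{N\log n}{n\rho}}=o\bigg(\sqrt{\frac N{n\rho}}\bigg).
\]
Also $\|e^{-t\Gamma}B\|_{\HS}^2\le N/(n\rho)$ by the choice of $\rho$. On $\cH_\rho^\perp$ we have $\wt\Gamma\preceq\rho I$. Hence
\[
\|B-B_*\|_{\HS}\le e\,\|e^{-t\wt\Gamma}B\|_{\HS}\le3\sqrt{N/(n\rho)} .
\]
For $v\in\cH_\rho^\perp$, \eqref{eq:first} gives $|v|_\Gamma^2\le3\rho\|v\|^2$. Since $N\le2\wt N(\rho)$, both bounds in (iii) follow. \qed

\section{Proof of Proposition \ref{prop:conc}}

Condition on the first half, assume $\cG\ne\emptyset$, and let $n$ be large. For $\rho\in\cG$ we have $\dim\cF_\rho\le3\wt N(\rho)\le3\sqrt n$.

(i) The $|\cdot|_\Gamma$-unit sphere of $\cF_\rho$ has a $1/4$-net with at most $9^{3\wt N(\rho)}$ points. The norm of a linear map or of a quadratic form is at most twice its maximum modulus over this net. Apply Lemma~\ref{lem:bern} to $\ang{v,X}^2$ at each net point, with $x=8\wt N(\rho)$. The failure probability is at most $2e^{-\wt N(\rho)}\le2e^{-\log^2n}$. Summing over the $O(\log n)$ points of $\cG$ proves (i).

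(iii) Apply Lemma~\ref{lem:ulln}, with $\cF=\cF_{\rho_0}$ and with $\cF=\cS$, to the maps
\[
e^{\mi t^\top u}\Phi(u,y),\qquad\tfrac h2\,\partial_{u_l}\{e^{\mi t^\top u}\Phi(u,y)\}\quad(l\le d),\qquad\Phi_1(u)\otimes\Phi_1(u).
\]
The deviations are $O(\epsilon_n)$ on $\cF_{\rho_0}$, where $\epsilon_n=n^{-1/4}\sqrt{\log n}$. On $\cS$ they are $O(\sqrt{\log n/n})$.

Comparison with $F=0$ shows that the infima defining $\wh\ell$ and $\ell$ may be restricted to $\|F\|_{\HS}^2\le1/\eta$. Moreover
\[
\|\Phi_2-F\Phi_1\|^2=1-2\ang{F,\Phi_1\otimes\Phi_2}_{\HS}+\ang{F^*F,\Phi_1\otimes\Phi_1}_{\HS}.
\]
So $|\wh\ell(A)-\ell(A)|\le C\epsilon_n/\eta\le\eta$.

(ii) Let $|v|_\Gamma=1$. We first bound the increment of $\wh T_g-T_g$. Formula \eqref{eq:fourier} holds for $\wh T_g$ with sample means $\wh a_k^g$ in place of $a_k^g$. By the applications of Lemma~\ref{lem:ulln} just made, uniformly in $t$, $A$, $v$ and $g$,
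\[
\wh a^g_k-a^g_k=O(\epsilon_n),\qquad\partial\wh a^g_k-\partial a^g_k=O(\epsilon_n/h).
\]
Also $a_k^g=O(1)$ and $\partial a_k^g=O(1/h)$. The same bounds hold for $g\equiv1$, since $1\in\cK$. The total mass of $\nu$ is $O(h^{-d})$. Hence
\[
|\partial\ang{v,\wh T_g-T_g}|\le Ch^{-d-1}\epsilon_n\le\eta,
\]
because $(d+1)/(4d+6)<1/4$. Integrating along the segment from $B$ to $A$ gives
\begin{equation}\label{eq:incr}
|\ang{v,(\wh T_g-T_g)(A)-(\wh T_g-T_g)(B)}|\le\eta e .
\end{equation}

It remains to bound the error at $B$. Let $P$ and $P_n$ be the true and empirical laws of $o=(x,y)$. Define
\begin{gather*}
f_v(o,o')=K(B^*x-B^*x')\ang{v,x-x'}\,\Phi(B^*x,y),\\
\zeta_v(o)=\int\{f_v(o,o')+f_v(o',o)\}\,P(do').
\end{gather*}
Then $\ang{v,(\wh T_g-T_g)(B)}$ is the inner product of $g$ with
\[
(P_n-P)\zeta_v+(P_n-P)^{\otimes2}f_v .
\]

We have $\|\zeta_v(o)\|\le C_0(1+|\ang{v,x}|)$. This is immediate for $K\equiv1$. For $K=K_h$ it holds because $\|K_h\|_{L^1}$ is constant and, by \eqref{eq:C1}, $p(u)\E[1+\ang{v,X}^2|U=u]\le C_0$. Since $\zeta_v$ is linear in $v$, the net argument of (i) gives $\|(P_n-P)\zeta_v\|\le C_0\tau_\rho$ for all $\rho\in\cG$ and all $v\in\cF_\rho$ with $|v|_\Gamma=1$.

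The second term contributes the integral \eqref{eq:fourier} with each factor $a$ replaced by $\wh a-a$. At $A=B$, the factors with $k=0$ involve only $\cS$ and are $O(\sqrt{\log n/n})$. Those with $k=1$ are $O(\epsilon_n)$. So the contribution is $O(h^{-d}n^{-3/4}\log n)$, which is at most $\tau_\rho$ for large $n$.

Now combine these two bounds with \eqref{eq:incr} and Lemma~\ref{lem:lin}(i). Since $h^{2d+3}=n^{-1/2}\le\tau_\rho$ and $h\le\eta$, we obtain (ii). \qed

\section{Proof of Theorem \ref{thm:main}}

The loss is at most $1$ and $\vartheta<1$. We may therefore take $n$ large and work on the events of Propositions~\ref{prop:trunc} and~\ref{prop:conc}. There $\tau_\rho\le n^{-1/4}$ for $\rho\in\cG$, and the norms $|\cdot|_{\wh\Gamma}$ and $|\cdot|_\Gamma$ differ by a factor of at most $2$ on $\cF_{\rho_0}$.

\subsection{There is an approximate root near the truth}

By Propositions~\ref{prop:trunc}(iii) and~\ref{prop:conc}(i), $\|B_*^*\wh\Gamma B_*-I_d\|\le C_0\tau_*$. So $A_*=B_*(B_*^*\wh\Gamma B_*)^{-1/2}$ satisfies $|A_*-B|_\Gamma\le C_0\tau_*$.

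Let $\rho\in\cG$ with $\rho\le\rho_*$, so that $\tau_\rho\ge\tau_*$. Let $v$ be admissible in the definition of $\wh D_\rho(A_*)$. Then
\[
|B^*\Gamma v|=|B^*(\Gamma-\wh\Gamma)v+(B-A_*)^*\wh\Gamma v|\le C_0\tau_\rho .
\]
Proposition~\ref{prop:conc}(ii) and Lemma~\ref{lem:lin}(i) now give $|\ang{v,\wh T_g(A_*)}|\le C_0\tau_\rho$ for $\|g\|\le1$. Let $\kappa_0$ be this last constant. Then $A_*\in\cC_{\rho_*}\subset\cC_{\rho_0}$.

\subsection{Every approximate root near the truth is accurate}

\begin{lemma}\label{lem:local}
There is $\delta_0>0$ with the following property. If $\rho\in\cG$, $\rho\le\rho_*$, $A\in\cC_\rho$ and $\delta(A)\le\delta_0$, then $|AO-B|_\Gamma\le C\tau_\rho$ for some orthogonal matrix $O$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\rho$ and $\delta=\delta(A)$. After multiplying $A$ by an orthogonal matrix, we may assume that $R=B^*\Gamma A$ is symmetric and positive semi-definite. Write $A=BR+\Delta$ and $G=\Delta^*\Gamma\Delta$. Then $B^*\Gamma\Delta=0$ and $|\Delta|_\Gamma=\delta$. Since $R^2+G=A^*\Gamma A=I_d+O(\tau)$,
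\[
R=I_d+O(\tau+\delta^2),\qquad|A-B-\Delta|_\Gamma\lesssim\tau+\delta^2 .
\]
It suffices to prove $\delta\lesssim\tau$, so we may assume $\tau\le\delta$.

We construct test vectors close to $\Delta$. Let $B_\rho$ be the projection of $B$ onto $\cH_\rho$ in the inner product $\ang{\cdot,\Gamma\cdot}$, and put $E=B-B_\rho$. Because $B_*\subset\cH_\rho$, we have $|E|_\Gamma\le8\tau$. Also $A^*\Gamma E=0$ and $B^*\Gamma E=E^*\Gamma E=O(\tau^2)$. Define
\[
\Delta_1=A-B_\rho R=\Delta+ER,\qquad\Delta_2=\Delta_1-AA^*\wh\Gamma\Delta_1 .
\]
Then $\Delta_2\subset\cH_\rho$ and $A^*\wh\Gamma\Delta_2=0$. Proposition~\ref{prop:conc}(i) gives $A^*\wh\Gamma\Delta_1=G+O(\tau\delta)$. Therefore
\[
|\Delta_2-\Delta|_\Gamma\lesssim\tau+\delta^2,\qquad B^*\Gamma\Delta_2=-G+O(\tau\delta+\delta^3).
\]

Apply Proposition~\ref{prop:conc}(ii) to the columns of $\Delta_2$. Uniformly over $\|g\|\le1$,
\begin{align*}
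\Delta_2^*\wh T_g(A)&=\Delta_2^*\Gamma B\theta_g+\Delta_2^*\dot T_g[A-B]+O(\tau\delta+\eta\delta^2+\delta^3)\\
&=J_g(\Delta)+O(\tau\delta+\eta\delta^2+\delta^3).
\end{align*}
The left side is $O(\tau\delta)$, because $\wh D_\rho(A)\le\kappa\tau$. Theorem~\ref{thm:id}(i) now gives
\[
c\delta^2\le C\tau\delta+C(\eta+\delta_0)\delta^2 .
\]
For small $\delta_0$ and large $n$, this implies $\delta\lesssim\tau$.
\end{proof}

\subsection{The first step finds the right neighbourhood}

We claim that $\delta(\wt A)=o(1)$.

Consider cases (b) and (c). Let $\sigma^2=\E\|\Phi_2(Y)-\mu(U)\|^2$. Since $\E[\Phi_2(Y)|X]=\mu(U)$,
\begin{align*}
\ell(A)-\sigma^2&=\inf_F\big\{\E\|\mu(U)-F\Phi_1(A^*X)\|^2+\eta\|F\|_{\HS}^2\big\}\\
&\ge\E\big\|\mu(U)-\E[\mu(U)|A^*X]\big\|^2 .
\end{align*}
Because $\Phi_1$ is Lipschitz, every $F$ satisfies
\[
\ell(A_*)-\sigma^2\le2\E\|\mu(U)-F\Phi_1(U)\|^2+C(\tau_*^2+\eta)\|F\|_{\HS}^2 .
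\]
By Lemma~\ref{lem:min}(i), the first term on the right can be made arbitrarily small by a finite-rank $F$ that depends only on $Q$. Hence $\ell(A_*)-\sigma^2=o(1)$. Proposition~\ref{prop:conc}(iii) and the definition of $\wt A$ give $\ell(\wt A)\le\ell(A_*)+2\eta$. The claim follows from Theorem~\ref{thm:id}(ii), applied to $\wt A(\wt A^*\Gamma\wt A)^{-1/2}$.

In case (a), take $g(u,y)=f(y)$ with $f\in\cK_2$. Then $\wh T_g(A)$ does not depend on $A$, and the vectors $\theta_f$ fill $\R^d$. Combine Proposition~\ref{prop:conc}(ii) at $A=B$ with $\wh D_{\rho_0}(\wt A)\le\kappa\tau_{\rho_0}$. This gives
\[
|B^*\Gamma v|\lesssim\tau_{\rho_0}|v|_\Gamma\qquad\text{for all }v\in\cH_{\rho_0}\text{ with }\wt A^*\wh\Gamma v=0 .
\]
Let $\beta_{*j}$ be the $j$th column of $B_*$, and take $v=(I-\wt A\wt A^*\wh\Gamma)\beta_{*j}$. Then
\[
|v|_{\wh\Gamma}^2=\ang{v,\wh\Gamma\beta_{*j}}=\ang{v,\Gamma\beta_j}+O(\tau_{\rho_0}|v|_\Gamma)\lesssim\tau_{\rho_0}|v|_\Gamma .
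\]
So each $\beta_j$ lies within $O(\tau_{\rho_0})$ of $\mathrm{Im}(\wt A)$ in the norm $|\cdot|_\Gamma$. Both subspaces have dimension $d$, and therefore $\delta(\wt A)\lesssim\tau_{\rho_0}$.

\subsection{Conclusion}

Lemma~\ref{lem:local} at level $\rho_0$ gives $|\wt AO-B|_\Gamma\lesssim n^{-1/4}$ for some orthogonal $O$. Hence $A_*O^\top\in\cC_{\rho_*}$ lies within $\eta$ of $\wt A$ in the norm $|\cdot|_{\wh\Gamma}$. It follows that $\wh\rho\ge\rho_*$, and so $\wh A\in\cC_{\rho_*}$.

Also $\delta(\wh A)\le\delta(\wt A)+2\eta\le\delta_0$. Lemma~\ref{lem:local} at level $\rho_*$ gives $|\wh AO'-B|_\Gamma\lesssim\tau_*$ for some orthogonal $O'$. Since $\wh AO'-B_*\subset\cH_{\rho_*}$, Proposition~\ref{prop:trunc} yields
\[
\|\wh AO'-B\|_{\HS}\le\sqrt{2/\rho_*}\,|\wh AO'-B_*|_\Gamma+\|B_*-B\|_{\HS}\lesssim\tau_*/\sqrt{\rho_*}\lesssim n^{-\vartheta/2}.
\]
Finally, $B^*B\succeq L^{-1}I_d$ because $\|\Gamma\|\le L$. The two projections have equal rank, so
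\[
\|P_{\wh\cS}-P_\cS\|=\|(I-P_{\wh\cS})P_\cS\|\le\sqrt L\,\|\wh AO'-B\|\lesssim n^{-\vartheta/2}.
\]
The excluded events have probability $O(1/n)$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

We use Assouad's method. Put
\[
k=\lceil n^{\vartheta/(2\alpha_2-1)}\rceil,\qquad m=\lceil k^{\alpha_1/\alpha_0}\rceil,\qquad\ve=c_1k^{1/2-\alpha_2},
\]
where $c_1\le1/2$ is a small constant. Take $n$ so large that $k\ge d$. Let $X$ be Gaussian, with $\lambda_j=k^{-\alpha_1}$ for $k<j\le k+m$ and $\lambda_j=j^{-\alpha_1}$ otherwise. Then $j^{-\alpha_1}\le\lambda_j\le3^{\alpha_0}j^{-\alpha_0}$, and $\tr\,\Gamma$ is bounded in $n$.

For $\sigma\in\{-1,1\}^m$, let $B_\sigma$ have the columns
\[
\beta_1=(1-\ve^2k^{-\alpha_1})^{1/2}\phi_1+\frac\ve{\sqrt m}\sum_{j=1}^m\sigma_j\phi_{k+j},\qquad\beta_i=i^{\alpha_1/2}\phi_i\quad(2\le i\le d).
\]
Given $X$, draw $Y$ from $\pi_{B_\sigma^*X}$.

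These models lie in $\mathfrak M$. We have $B_\sigma^*\Gamma B_\sigma=I_d$, so $(B_\sigma^*X,Y)$ has the law $Q$. Finite-dimensional projections of $X$ have positive densities. Hence the intersection of two finite-dimensional sufficient subspaces is sufficient \citep[Proposition~6.4]{cook1998}, and $\cS_\sigma=\mathrm{Im}(B_\sigma)$ is the central subspace. Assumption~\ref{as:sg} and case (c) hold for Gaussian predictors once $L_0$ is large.

For Assumption~\ref{as:rate}, rotate the eigenbasis within the span of $\phi_{k+1},\dots,\phi_{k+m}$, where the eigenvalues are equal. We can arrange that the component of $\beta_1$ in this span has $k$ equal coefficients, at the positions $k<j\le2k$. Each equals $c_1k^{-\alpha_2}\le2^{\alpha_2}j^{-\alpha_2}$.

Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. The squared Hellinger distance between the two laws of the sample is at most
\[
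2nL_\pi^2\cdot\frac{4\ve^2k^{-\alpha_1}}m\le8L_\pi^2c_1^2 .
\]
For small $c_1$, their total variation distance is therefore at most $1/2$.

We have $P_{\cS_\sigma}\phi_1=\ang{\beta_1,\phi_1}\beta_1/\|\beta_1\|^2$. So $\ang{P_{\cS_\sigma}\phi_1,\phi_{k+j}}=a\sigma_j$, where $a\ge\ve/(2\sqrt m)$ does not depend on $\sigma$. For any estimator,
\[
\|P_{\wh\cS}-P_{\cS_\sigma}\|^2\ge\sum_{j=1}^m\big(\ang{P_{\wh\cS}\phi_1,\phi_{k+j}}-a\sigma_j\big)^2 .
\]
Take expectations and average over $\sigma$. In the $j$th term, pair the sign vectors that differ only in coordinate $j$, and use $(x-a)^2+(x+a)^2\ge2a^2$. Each term is then at least $a^2/2$. So the maximal risk is at least $\ve^2/8\asymp n^{-\vartheta}$. \qed

\end{document}
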